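# On the Validity of Confidence Bands for Heterogeneous Samples of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bands for a distribution function are calibrated for identically distributed data, yet they are routinely applied to samples pooled from different groups or sources. For such samples, the best constant known in the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality is Bretagnolle's $2e$, against Massart's optimal $2$ for i.i.d. data. First, we show that every order-statistic band, at every level and every sample size, keeps its full i.i.d. coverage under arbitrary heterogeneity after a deterministic recentering of its endpoints. Second, we represent the one-sided Kolmogorov–Smirnov statistic as a random sum of uniform variables, which gives an exact formula for the slack in Massart's inequality. Third, we show that this slack pays for the recentering. Massart's two-sided inequality therefore holds unchanged for independent, non-identically distributed observations, for every sample size and every confidence level of at least 95%.

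## 1 Introduction

Let $X_1,\dots,X_n$ be independent real random variables with distribution functions $F_1,\dots,F_n$. Write
$$\hat F(x)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le x\},\qquad \bar F=\frac1n\sum_{i=1}^nF_i,\qquad D=\sup_x|\hat F(x)-\bar F(x)|.$$
When the $F_i$ coincide, the DKW inequality with Massart's constant [8, 13] states that
$$\mathbb P(D>\varepsilon)\le 2e^{-2n\varepsilon^2}.\tag{1}$$
This is the optimal uniform convergence bound for threshold classifiers. It is used to certify data-dependent thresholds and quantiles of a loss.

The $F_i$ often differ. A calibration set may contain a fixed quota from each group, and a benchmark may contain one random response to each fixed question. At a single threshold, heterogeneity does no harm to the usual tail bound [11]. For the supremum, the available bound is $2e\cdot e^{-2n\varepsilon^2}$ [6, 13], which requires 27% more data at 95% confidence. To our knowledge, it has remained open whether the factor $e$ is needed.

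We remove this factor at all confidence levels of at least 95%, with no condition on $n$ or on the $F_i$. There are three contributions.

- We convert any i.i.d. order-statistic band into one that is valid for all independent samples, with no loss of coverage. This holds at every level and every sample size.
- We give an exact expression for the slack in the one-sided form of (1).
- We prove (1) for arbitrary independent observations whenever its right-hand side is at most $0.05$.

Section 2 discusses earlier work. Section 3 treats general bands, and Section 4 treats the DKW band. Section 5 states what remains open. The appendices contain the quoted results and all proofs.

## 2 Related Work

For i.i.d. data, Dvoretzky, Kiefer and Wolfowitz [8] proved (1) with an unspecified constant, and Massart [13] found the optimal one. Reeve [16] gave a martingale proof that covers the one-sided inequality at all levels. Exact formulas for the one-sided statistic go back to Smirnov [18], and Birnbaum and Pyke [4] computed its mean. We have not found the representation in Theorem 3 in the literature, although its proof uses the same kind of Abel identity as those formulas.

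For heterogeneous data, Hoeffding [11] compared a sum of independent indicators with a binomial variable. Bretagnolle [6] extended the comparison to convex functions of the Kolmogorov–Smirnov statistic; see [17, Chapter 25]. The factor $e$ arises in passing from convex functions to tail probabilities. Heterogeneous bounds of this type have recently been needed for false discovery envelopes [14] and language model evaluation [19]. Barber and Samworth [3] show that the Simes test can exceed its level when independent p-values are uniform only on average. Thus, i.i.d. bands cannot in general be used unchanged.

Our comparison uses Gurvits's capacity inequality [9] and the Lorentzian polynomials of Brändén and Huh [5]; see also [1]. Bounding a capacity through an entropy argument is a known technique [2]. We apply it to the law of a sample conditioned to lie in the band.

## 3 Recentering a Confidence Band

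### 3.1 Pooled Ranks

Let $\zeta_i$ be independent uniform variables on $[0,1]$, independent of the data. Define the *pooled ranks*
$$U_i=\bar F(X_i-)+\zeta_i\big(\bar F(X_i)-\bar F(X_i-)\big).$$
They are independent. If $I$ is a uniformly random index, then $X_I$ has law $\bar F$, so $U_I$ is uniform. Hence the laws of the $U_i$ average to the uniform law. Also $X_i=\bar F^{-1}(U_i)$ almost surely, so
$$n\hat F(x)=\#\{i:U_i\le\bar F(x)\}\quad\text{for all }x.\tag{2}$$

### 3.2 The Comparison Theorem

A *band* is a set
$$\mathcal B=\{u\in[0,1]^n:\ \underline a_k\le u_{(k)}\le\overline a_k\text{ for all }k\},$$
where $u_{(k)}$ is the $k$th smallest coordinate and the endpoints lie in $[0,1]$. Kolmogorov–Smirnov, Berk–Jones and higher-criticism bands all have this form. Let $V_1,\dots,V_n$ be i.i.d. uniform on $[0,1]$.

**Theorem 1 (Recentering preserves coverage).** *Suppose $\gamma=\mathbb P(V\in\mathcal B)>0$, and let $R(t)=\mathbb P(V_1\le t\mid V\in\mathcal B)$. For all independent $X_1,\dots,X_n$,*
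$$\mathbb P\big(R(\underline a_k)\le U_{(k)}\le R(\overline a_k)\text{ for all }k\big)\ge\gamma.$$

**Take-away.** One monotone map, which depends only on the band, protects against every form of heterogeneity.

The map $R$ is linear between consecutive endpoints. It can be computed by a forward–backward recursion on the cumulative counts. For the band $\underline a_k=(k-1)/n$, $\overline a_k=k/n$, it is the identity, and Theorem 1 becomes the van der Waerden bound on the permanent.

To specialize to $D$, put $T_i=nV_i$ and, for $0\le t\le n$,
$$N(t)=\#\{i:T_i\le t\},\qquad Y(t)=N(t)-t.$$
Define the band event and its *centering error* by
$$C_c=\Big\{\sup_t|Y(t)|\le c\Big\},\qquad \Delta(c)=\sup_t\big|\mathbb E[Y(t)\mid C_c]\big|.$$

**Corollary 1 (Kolmogorov–Smirnov bands at every level).** *If $\mathbb P(C_c)>0$, then for all independent $X_1,\dots,X_n$,*
$$\mathbb P\big(nD\le c+\Delta(c)\big)\ge\mathbb P(C_c).$$

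**Take-away.** Heterogeneity costs at most $\Delta(c)/n$ in radius, and $\Delta(c)$ is a property of i.i.d. uniform samples.

## 4 Massart's Constant under Heterogeneity

### 4.1 The Main Result

**Theorem 2 (DKW–Massart inequality for independent observations).** *For every $n\ge1$, all independent real random variables $X_1,\dots,X_n$, and every $0<\delta\le0.05$,*
$$\mathbb P\left(\sup_x|\hat F(x)-\bar F(x)|>\sqrt{\frac{\log(2/\delta)}{2n}}\right)\le\delta.$$

**Take-away.** The usual 95% and 99% DKW bands are valid for pooled data as they stand.

The constant $2$ cannot be lowered, even for i.i.d. data, as one sees from Kolmogorov's limit law by letting $n\to\infty$ and then $\delta\to0$.

For example, suppose calibration scores are drawn independently from several groups, with a fixed number from each. With probability at least $1-\delta$, every data-dependent threshold has pooled population coverage within the stated radius of its empirical coverage. There may be as many groups as observations.

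### 4.2 Slack and Asymmetry

If $Y$ and $-Y$ had the same law, then $\Delta(c)$ would vanish. They do not, because $Y$ jumps up and drifts down. We prove Theorem 2 by comparing this asymmetry with the slack in the i.i.d. inequality.

Let $W=\sup_tY(t)$ and $p(c)=\mathbb P(W>c)$. Define the *slack* $g(c)$ by
$$p(c)=\exp\big(-2c^2/n-g(c)\big).$$
Write $(n)_j=n(n-1)\cdots(n-j+1)$ and $r_j=(n)_j/n^j$. Let $S_j$ be the partial sums of i.i.d. uniform variables on $[0,1]$, and let $f_j$ be the density of $S_j$. Let $K$ be independent of these sums, with $\mathbb P(K\ge j)=r_j$. Thus $K$ is the number of draws before the first repeat in the birthday problem with $n$ days.

**Theorem 3 (Exact slack).** *The variables $W$ and $S_K$ have the same law. Their density $f$ satisfies*
$$nf(c)-4c\,p(c)=\sum_{j=1}^nr_jf_j(c)\frac{(j-2c)^2}{j}.\tag{3}$$
*Consequently,*
$$e^{-g(x)}=1-\frac1n\sum_{j=1}^nr_j\,\mathbb E\Big[e^{2S_j^2/n}\frac{(j-2S_j)^2}{j};\ S_j\le x\Big].\tag{4}$$

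**Take-away.** The slack is nonnegative and nondecreasing. Nonnegativity recovers the one-sided inequality of [13, 16].

**Lemma 1 (Size of the slack).** *If $x\ge1.29\sqrt n$, then $g(x)\ge g_0:=\min\{0.107,\ 0.58/\sqrt n\}$.*

Next, let $A^+=\{\sup Y>c\}$ and $A^-=\{\inf Y<-c\}$. The reflection $T_i\mapsto n-T_i$ exchanges these events, so both have probability $p(c)$. Define
$$B(c)=\sup_t\big|\mathbb E[Y(t);A^+]+\mathbb E[Y(t);A^-]\big|,\qquad\beta(c)=\mathbb P(A^+\cap A^-).$$
In the next two statements, $p,f,g,B,\beta$ are evaluated at $c\in(1,n)$.

**Lemma 2 (Asymmetry of the exits).**

**(i)** *$B\le p\sqrt{(n/2)\log(1/p)}$ and $B\le nf/8$.*

**(ii)** *If $c\ge7$ and $n\le0.6c^2$, then*
$$B\le\frac{cf}{2}+\frac{np}{2c}\Big(g-\frac{0.9c}{n}\Big)_+ .$$

**Lemma 3 (Double exits).** *We have $\beta\le p^2$, and for every $t$,*
$$\big|\mathbb E[Y(t);A^+\cap A^-]\big|\le\beta\Big(c+1+\frac n{4c}\Big).$$

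**Take-away.** The effects of the upper and lower exits on the mean path nearly cancel. At levels $\delta\le0.05$, the slack covers what remains.

## 5 Conclusion

Every order-statistic band can be made valid for heterogeneous samples by recentering. The two-sided DKW band needs no adjustment at confidence 95% or higher.

We have not proved the unadjusted inequality (1) when its right-hand side exceeds $0.05$. In that range our guarantee is Corollary 1, with its correction $\Delta(c)$. The cutoff comes from our estimates, and we know of no counterexample above it.

Theorem 2 is also specifically two-sided. The unrestricted one-sided inequality fails under heterogeneity: if $X_i$ is uniform on $[i-1,i]$ and $n\ge3$, then $\sup(\hat F-\bar F)>1/(2n)$ with probability $1-2^{-n}>e^{-1/(2n)}$. We do not determine the range in which the one-sided inequality holds.

## Appendix A: Quoted Results

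**Lorentzian polynomials.** A set $\mathcal J\subset\mathbb N^d$ is *M-convex* if, whenever $m,m'\in\mathcal J$ and $m_i>m_i'$, there is a $j$ with $m_j<m_j'$ and $m-e_i+e_j\in\mathcal J$. For such a set, $\sum_{m\in\mathcal J}z^m/m!$ is Lorentzian [5, Theorem 3.10]. Linear substitutions with nonnegative coefficients preserve this property [5, Theorem 2.10]. Lorentzian polynomials are *strongly log-concave*: every partial derivative, including the polynomial itself, is zero or log-concave on the positive orthant [5, Theorem 2.30].

**Capacity inequality** [9, Theorem 3.5]. Let $\Psi$ be a strongly log-concave homogeneous polynomial of degree $n$ in $n$ variables, with nonnegative coefficients. Its coefficient of $w_1\cdots w_n$ is at least
$$\frac{n!}{n^n}\inf_{w>0}\frac{\Psi(w)}{w_1\cdots w_n}.$$

**Ballot formula** [7]. For $m$ i.i.d. uniform points on $[0,\ell]$ with $\ell\ge m$, the probability that the $i$th smallest exceeds $i$ for every $i$ is $1-m/\ell$.

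**Conditional means.** Hoeffding's lemma [12] gives $\mathbb Ee^{\lambda Y(t)}\le e^{n\lambda^2/8}$. Applying Jensen's inequality conditionally on an event $E$ and optimizing over $\lambda$ gives
$$|\mathbb E[Y(t);E]|\le\mathbb P(E)\sqrt{(n/2)\log(1/\mathbb P(E))}.\tag{5}$$

**Log-concavity.** The set of $(t_1,\dots,t_n,c)$ with $0\le t_1\le\dots\le t_n\le n$ and $t_k\ge k-c$ for all $k$ is convex. By Prékopa's theorem [15], $1-p(c)$ is log-concave. Hence, for $0<h<c$ and $c>1$,
$$f(c)\le\frac{p(c-h)-p(c)}{h}\cdot\frac{1-p(c)}{1-p(c-h)}.\tag{6}$$

## Appendix B: Proofs

Theorem 2 is proved last, since it uses all the other results.

### Proof of Theorem 1

The function $R$ is absolutely continuous. Put $Z_i=R^{-1}(U_i)$. These variables are independent, their laws average to $R$, and $R(Z_i)=U_i$. It suffices to prove
$$\mathbb P(Z\in\mathcal B)\ge\gamma.\tag{7}$$

The endpoints of the band divide $[0,1]$ into cells of positive lengths $\lambda_1,\dots,\lambda_d$. Almost surely, no $Z_i$ or $V_i$ is an endpoint. Membership in $\mathcal B$ is therefore determined by the vector $m$ of cell counts. The admissible vectors form a set $\mathcal J$ defined by $\sum_lm_l=n$ and by upper and lower bounds on prefix sums.

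This set is M-convex. Take $m,m'\in\mathcal J$ with $m_i>m_i'$, and let $Q_l$ be the prefix sums of $m-m'$, so that $Q_0=Q_d=0$. Either $Q_i>0$ or $Q_{i-1}<0$. In the first case, take the first $j>i$ with $Q_j\le0$. Then $m_j<m_j'$. Passing to $m-e_i+e_j$ lowers by one only prefix sums that exceed those of $m'$, so the result lies in $\mathcal J$. The second case is symmetric.

Let $P_{il}$ be the probability that $Z_i$ lies in cell $l$, and put $\rho_l=n^{-1}\sum_iP_{il}$. Define
$$z_l(w)=\frac1n\sum_iw_iP_{il},\qquad\Psi(w)=\sum_{m\in\mathcal J}\frac{n!}{m!}\,z(w)^m.$$
The polynomial $\Psi$ is Lorentzian. Its coefficient of $w_1\cdots w_n$ is $(n!/n^n)\,\mathbb P(Z\in\mathcal B)$. By the capacity inequality, (7) follows if $\Psi(w)\ge\prod_iw_i$.

Let $M$ be the vector of cell counts of $V$. By the definition of $R$, we have $\mathbb E[M_l\mid V\in\mathcal B]=n\rho_l$. Taking products over the cells with $\rho_l>0$,
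$$\Psi(w)=\gamma\,\mathbb E\Big[\prod_l(z_l/\lambda_l)^{M_l}\,\Big|\,V\in\mathcal B\Big]\ge\gamma\prod_l(z_l/\lambda_l)^{n\rho_l}\ge\gamma\prod_l(z_l/\rho_l)^{n\rho_l}.$$
The first inequality is Jensen's. The second is $\sum_l\rho_l\log(\rho_l/\lambda_l)\ge0$. The weighted arithmetic–geometric mean inequality gives
$$(z_l/\rho_l)^{n\rho_l}\ge\prod_iw_i^{P_{il}}.$$
Multiplying over $l$ yields $\Psi(w)\ge\gamma\prod_iw_i$. The capacity inequality then gives $\mathbb P(Z\in\mathcal B)\ge\gamma$, which is (7). ∎

### Proof of Corollary 1

The event $C_c$ is the band with endpoints $(k-c)/n$ and $(k-1+c)/n$, clipped to $[0,1]$. For this band, $|nR(t)-nt|\le\Delta(c)$. On the event in (7),
$$\big|\#\{i:U_i\le R(t)\}-nt\big|=\big|\#\{i:Z_i\le t\}-nt\big|\le c\quad\text{for all }t.$$
Since $R$ maps $[0,1]$ onto itself, (2) gives $nD\le c+\Delta(c)$. ∎

### Proof of Theorem 3

Fix $c>0$. Let $J=\min\{j:S_j>c\}$ and $\pi_j=\mathbb P(J=j)$. Given $S_j=c$, the last summand has mean $c/j$. For $j\ge2$ this gives
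$$\pi_j=\int_0^1f_{j-1}(c-v)(1-v)\,dv=(1-c/j)f_j(c).\tag{8}$$
The last expression is also correct for $j=1$. The symmetry $f_j(c)=f_j(j-c)$ and the inclusion–exclusion formula for $f_j$ give
$$\pi_j=(j-c)\sum_{c<i\le j}\frac{(-1)^{j-i}(i-c)^{j-1}}{i!\,(j-i)!}.$$

We claim that, for each integer $k>c$,
$$\sum_{j\le k}\pi_j\frac{(k-c)^{k-j}}{(k-j)!}=\frac{(k-c)^k}{k!}.\tag{9}$$
Substitute the formula for $\pi_j$, fix $i$, and write $x=i-c$ and $m=k-i$. The terms with this $i$ sum to
$$\frac{x^{i-1}}{i!}\sum_{l=0}^m\frac{(x+l)(-x)^l(x+m)^{m-l}}{l!\,(m-l)!}.$$
For $m\ge1$, the inner sum is $xm^m/m!-xm^{m-1}/(m-1)!=0$. The case $m=0$ gives the right side of (9).

Say that ordered points $t_1\le\dots\le t_k$ *cross* if $t_i<i-c$ for some $i$. Let $v_k(\ell)$ be the volume of the crossing configurations in $[0,\ell]$. It is zero for $k\le c$. For $k>c$,
$$v_k(k-c)=\frac{(k-c)^k}{k!},\qquad v_k'(\ell)=v_{k-1}(\ell)\quad(\ell>k-c).$$
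By (9), the polynomials $\sum_{j\le k}\pi_j\ell^{k-j}/(k-j)!$ satisfy the same recursion and initial conditions. Hence, for $k$ i.i.d. uniform points on $[0,\ell]$ with $\ell\ge k-c$,
$$\mathbb P(\text{the points cross})=\sum_j\pi_j\frac{(k)_j}{\ell^j}.\tag{10}$$

Taking $k=\ell=n$ gives
$$p(c)=\sum_j\pi_jr_j=\mathbb P(K\ge J)=\mathbb P(S_K>c).$$
Since $\mathbb P(K=j)=jr_j/n$, we obtain $nf(c)=\sum_jjr_jf_j(c)$. Together with (8), this proves (3). Finally, $e^{-g(c)}=e^{2c^2/n}p(c)$ equals $1$ at $c=0$ and has derivative $-e^{2c^2/n}(nf-4cp)/n$. Integration gives (4). ∎

### Proof of Lemma 1

Since $g$ is nondecreasing, we may take $x=1.29\sqrt n$. In (4), keep the terms with
$$j\le m:=\min\{\lceil0.31n\rceil,\ \lfloor1.74\sqrt n\rfloor\}.$$
Put $Q=S_j-j/2$ and $\lambda_j=\log r_j+j^2/(2n)$. Note that $\lambda_j\le j/(2n)$. Three times the $j$th term of the sum in (4) is
$$\mathbb E\Big[\frac{12Q^2}{j}\exp\Big(\lambda_j+\frac{2jQ+2Q^2}{n}\Big);\ Q\le x-\frac j2\Big].$$
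Restrict to $|Q|\le x-j/2$ and use $e^u\ge1+u$. The term odd in $Q$ vanishes. Since $\mathbb EQ^2=j/12$, $\mathbb EQ^4=j^2/48-j/120$ and $|Q|\le j/2$, the expression is at least
$$1+\lambda_j+\frac{j/2-1/5}{n}-\Big(1+\frac{j+j^2}{2n}\Big)\ell_j,\qquad \ell_j=\mathbb E\Big[\frac{12Q^2}{j};\ |Q|>x-\frac j2\Big].\tag{11}$$

*Truncation error.* We show that $\sum_{j\le m}\ell_j\le0.1$. The definition of $m$ gives
$$x\ge0.741m,\qquad x\ge2.31\sqrt{m-1}.$$
If $j\le x$, then $\ell_j=0$. This covers all $j$ when $m\le4$. For $j>x$ and $m\ge5$, use $f_j(w)\le w^{j-1}/(j-1)!$ and $w(j-2w)\le j^2/8$ to get
$$\ell_j=\frac6j\int_0^{j-x}(j-2w)^2f_j(w)\,dw\le u_j:=\frac{3j^4(j-x)^{j-2}}{32\,(j-2)\,j!}.$$
For $m=5,6,7,8,9$, substituting the larger lower bound on $x$ bounds $\sum_{x<j\le m}u_j$ by $0.01,\ 0.03,\ 0.04,\ 0.08,\ 0.1$, respectively.

For $m\ge10$, substitute $m-x\le0.259m$ in $u_m$. The resulting bound is below $0.066$ at $m=10$. It decreases thereafter, since successive ratios are at most $0.259\cdot1.21e<1$. If $x<j-1$ and $j\le m$, then $j\ge9$ and $w=j-x\le0.259j$, so
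$$u_{j-1}/u_j\le(j/w)e^{-2j/(3w)}\le0.3.$$
The sum is therefore at most $0.066/0.7<0.1$.

A truncation error occurs only if $m\ge5$, which forces $n\ge13$. In that case $1+(j+j^2)/(2n)\le2.71$.

*Summation.* For $0\le w\le0.31$ we have $-\log(1-w)\le w+0.65w^2$. Therefore
$$\sum_{j\le m}\lambda_j\ge\frac{m(m+1)}{4n}-\frac{0.65\,m^2(m^2-1)}{12n^2}\ge0.34\,\frac{m(m+1)}{4n}.$$
Summing (11) now gives
$$3n(1-e^{-g(x)})\ge m+\frac{m(m+0.4)}{3n}-0.271\cdot\mathbf 1\{m>x\}.\tag{12}$$

Suppose $m=\lceil0.31n\rceil$. The middle term exceeds $0.55$ whenever $m>x$, so the right side is at least $0.31n$. Hence $g(x)\ge0.107$.

Otherwise $1.74\sqrt n-1<m<0.31n$, which forces $n\ge25$. The middle term of (12) is then at least $1.54\cdot1.62/3>0.831$. Thus
$$1-e^{-g(x)}\ge w:=\frac{0.58}{\sqrt n}-\frac{0.44}{3n}\ge\frac{0.55}{\sqrt n},$$
and $g(x)\ge w+w^2/2\ge0.58/\sqrt n$. ∎

### Proof of Lemma 2

Let $\mu(t)=\mathbb E[Y(t);A^+]$. By reflection, $\mathbb E[Y(t);A^-]=-\mu(n-t)$, so
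$$B=\sup_{t\le n/2}|\mu(t)-\mu(n-t)|.$$

**Step 1: A formula for the mean path.** Put $d=\lfloor c\rfloor+1$ and $s_k=k-c$ for $d\le k\le n$. Almost surely, $A^+$ is the event that $N(s_k)\ge k$ for some $k$.

The function $a(s)=\mathbb P(A^+\mid T_1=s)$ is a nonincreasing step function. Let $\nu_k$ be its drop at $s_k$. The function $\mu(t)=\int_0^ta-tp$ vanishes at $0$ and $n$, and its slope drops by $\nu_k$ at $s_k$. Hence
$$\mu(t)=\sum_k\nu_k\big(\min(t,s_k)-ts_k/n\big)\ge0.\tag{13}$$

Moving $T_1$ across $s=s_k$ changes the event exactly when $k-1$ other points lie before $s$ and no other constraint is violated. By the ballot formula,
$$\nu_k=k\binom nk\frac{s^{k-1}(n-s)^{n-k}}{n^n}\cdot\sigma_k\cdot\frac c{n-s},\tag{14}$$
where $\sigma_k$ is the probability that $k-1$ uniform points on $[0,s]$ do not cross.

Expression (14) is also the density of $W$ at $c$ on the event $W=k-T_{(k)}$. Thus $\sum_k\nu_k=f$. This holds at every $c>1$, since both sides are continuous there.

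For $t\le n/2$ and $u=t/n$, equation (13) gives $\mu(t)-\mu(n-t)=\sum_k\nu_k\kappa(s_k)$, where
$$\kappa(s)=u(n-2s)+\psi(s),\qquad\psi(s)=(s-n+t)_+-(t-s)_+.$$
Since $|\kappa|\le t(1-2u)\le n/8$, we obtain $B\le nf/8$. The other bound in (i) follows from $\mu\ge0$ and (5).

**Step 2: Two facts about the weights.** By (9), the numbers $\pi_j(k)_j/s_k^j$ form a probability distribution on $j$. Let $\bar J_k$ be its mean. Equation (10), together with $(k-1)_j=(1-j/k)(k)_j$, gives $k\sigma_k=\bar J_k$.

The likelihood ratio of the distribution for $k+1$ to that for $k$ is
$$\frac{k+1}{k+1-j}\Big(\frac{s_k}{s_k+1}\Big)^j.$$
This is nondecreasing in $j$ for $j\ge c$. Hence $\bar J_k$ is nondecreasing in $k$.

Next, let $\bar J=p^{-1}\sum_jj\pi_jr_j$. We claim that
$$\sum_k\nu_ks_k=p\bar J.\tag{15}$$
Substitute $k\sigma_k=\bar J_k$ in (14). The coefficient of $j\pi_jr_j$ on the left of (15) is then
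$$\sum_{k\ge j}\binom{n-j}{k-j}\Big(\frac{s_k}n\Big)^{k-j}\Big(1-\frac{s_k}n\Big)^{n-k}\frac c{n-s_k}.$$
Place $j>c$ points at zero and draw the other $n-j$ uniformly. The $k$th summand is the probability that $k$ is the last index with $N(s_k)\ge k$. Such an index always exists, so the sum is $1$. This proves (15).

**Step 3: A stochastic order.** Assume the conditions of (ii). Put $\eta=d-c\in(0,1]$ and $L=c-\eta$. Let $\tau$ take the value $s_k$ with probability $\nu_k/f$. We show that
$$\tau+L\ \text{ stochastically dominates }\ n-\tau.\tag{16}$$

Pair $k$ with $k^*=n+d-k$, so that $s_{k^*}=n-L-s_k$. It suffices to prove $\nu_k\ge\nu_{k^*}$ for $k\ge k^*$. Write $i=k-d$ and $i^*=n-k$. By (14),
$$\frac{\nu_k}{\nu_{k^*}}=\frac{\bar J_k}{\bar J_{k^*}}\,e^{h(i)-h(i^*)},$$
where
$$h(x)=(x+d-1)\log(x+\eta)-(x-1)\log(x+c)-\sum_{l=1}^d\log(x+l).$$
By Step 2, we only need $h(i)\ge h(i^*)$.

Write $a=x+\eta$ and $v=x+c$, so that $v-a=L$ and $a+v=2x+d$. Then
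$$h'(x)=-\log\frac va+\frac{c-1}a+\frac{c+1}v-\sum_{l=1}^d\frac1{x+l}.$$
Convexity of $1/x$ and the bound $\log(1+w)\le w$ give
$$\sum_{l=1}^d\frac1{x+l}\le\log\frac{x+d+1/2}{x+1/2}\le\log\frac va+\frac{\eta+1/2}v+\frac{\eta-1/2}{x+1/2}.$$
It follows that
$$h'(x)\ge\Big(\frac La+\frac Lv-2\log\frac va\Big)-\frac L{2av}-\frac{(\eta-1/2)^2}{a(x+1/2)}.$$
Simpson's rule overestimates $\int_a^vdw/w$, so the term in parentheses is at least $2L^3/(3av(a+v))$. Also $(\eta-1/2)^2\le1/4$, and
$$\frac v{x+1/2}\le1+\frac{(2c-1)d}{2x+d}.$$
Therefore
$$h'(x)\ge\frac L{av}\Big(\frac{M_1}{2x+d}-M_2\Big),\qquad M_1=\frac{2L^2}3-\frac{(2c-1)d}{4L},\quad M_2=\frac12+\frac1{4L}.$$

Since $c\ge7$, we have $L\ge6c/7\ge6$ and $d\le8c/7$. These give $M_1\ge0.39c^2$ and $M_2\le0.55$, so $M_1\ge nM_2$. Thus
$$h'(x)\ge\frac{M_2L}{av(2x+d)}\,(n-d-2x).$$
The first factor is positive and decreasing. The second is decreasing and odd about $(n-d)/2$, the midpoint of $[i^*,i]$. The integral over that interval is therefore nonnegative, which proves (16).

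**Step 4: Cancellation.** Let $\chi$ be nondecreasing, 1-Lipschitz and odd about $n/2$. By (16),
$$\mathbb E\chi(\tau)+L\ge\mathbb E\chi(\tau+L)\ge\mathbb E\chi(n-\tau)=-\mathbb E\chi(\tau),$$
so $\mathbb E\chi(\tau)\ge-L/2$.

Both $\psi$ and $\tilde\psi(s)=s-n/2-\psi(s)$ are such functions. Moreover,
$$\kappa(s)=\psi(s)-u(2s-n)=-\tilde\psi(s)+(1/2-u)(2s-n).$$
Hence $|\mathbb E\kappa(\tau)|\le L/2+\tfrac12(2\mathbb E\tau-n)_+$. Multiply by $f$, and use (15), $L\le c$ and $nf\ge4cp$. This gives
$$B\le cf/2+p(\bar J-2c)_+.\tag{17}$$

**Step 5: Bounding $\bar J$.** From $-\log(1-w)\ge w+w^2/2$,
$$-\log r_j\ge\varphi(j):=\frac{j(j-1)}{2n}+\frac{j(j-1)(2j-1)}{12n^2}.$$
The function $\varphi$ is convex on $[1,\infty)$. Two applications of Jensen's inequality, with weights $\pi_jr_j/p$, give
$$\varphi(\bar J)\le\sum_{j\le n}\frac{\pi_jr_j}p\log\frac1{r_j}\le\log\frac1p=\frac{2c^2}n+g.$$
For $c\ge7$ and $n\le0.6c^2$, direct substitution gives
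$$\varphi(2c)\ge\frac{2c^2}n+\frac{0.9c}n,\qquad\varphi'(2c)\ge\frac{2c}n.$$
By convexity, $(\bar J-2c)_+\le\frac n{2c}(g-0.9c/n)_+$. Substituting in (17) proves (ii). ∎

### Proof of Lemma 3

The event $A^+$ is decreasing in the independent coordinates $T_i$, and $A^-$ is increasing. Harris's inequality [10] gives $\beta\le p^2$.

The probability $\mathbb P(A^-\mid N(t)=k)$ is nonincreasing in $k$, because moving a point from the right of $t$ to its left raises $Y$. Also $\{Y(t)>c\}\subset A^+$. Hence, whenever the conditioning events have positive probability,
$$\mathbb E[Y(t)\mid A^+\cap A^-,\,Y(t)>c]\le\mathbb E[Y(t)\mid Y(t)>c].$$

Let $k_0$ be the least integer above $t+c$, and put $u=t/n$. From $k_0$ onward, successive probabilities of the binomial variable $N(t)$ have ratio at most
$$\rho=\frac{(n-k_0)u}{(k_0+1)(1-u)}<1.$$
The conditional mean excess over $k_0$ is therefore at most
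$$\frac\rho{1-\rho}=\frac{(n-k_0)u}{k_0+1-u-t}\le\frac n{4c}.$$
Thus $\mathbb E[Y(t)\mid Y(t)>c]\le c+1+n/(4c)$. On the rest of $A^+\cap A^-$ we have $Y(t)\le c$. This proves the upper bound, and reflection gives the lower bound. ∎

### Proof of Theorem 2

Put
$$q=\delta/2,\qquad\Lambda=\log(1/q)\ge\log40,\qquad b=\sqrt{n\Lambda/2}\ge1.358\sqrt n,\qquad\theta=\frac{4b}n=\frac{2\Lambda}b.$$
The law of $\sup|Y|$ is continuous, so we can choose $c$ with $\mathbb P(C_c)=1-\delta$. Evaluate $p,f,g,B,\beta,\Delta$ at this $c$. By Corollary 1, it suffices to show that $c+\Delta\le b$.

We have $2p-\beta=2q$. Thus $p\ge q$, which gives $c<n$ and, by Theorem 3, $c\le b$. Suppose, for a contradiction, that
$$\Delta>b-c.$$

**Preliminary bounds.** Since $\mathbb EY(t)=0$, applying (5) to the complement of $C_c$ gives $\Delta\le\delta b/(1-\delta)\le b/19$. Hence $c\ge18b/19>1$, and $c+1+n/(4c)\le2b$.

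Since $\beta\le p^2$, we have $p\le1-\sqrt{1-\delta}\le1.01283\,q$. The functions $\Lambda e^{-\Lambda}$ and $\Lambda^{3/2}e^{-\Lambda}$ decrease in our range, so
$$p\le0.0254,\qquad\Lambda p\le0.09341,\qquad\Lambda^{3/2}p\le0.1795.\tag{18}$$

By inclusion–exclusion and Lemma 3, $0.95\,\Delta\le B+2b\beta$. On the other hand,
$$\theta(b-c)\ge\frac{2(b^2-c^2)}n=g+\log\frac pq\ge g+\frac\beta{2p}.$$
Combining these gives
$$g+\frac\beta{2p}\le\theta(b-c)<\frac{\theta B+4\Lambda\beta}{0.95}.\tag{19}$$
Since $8\Lambda p<0.95$, it follows that
$$g<\frac{\theta B}{0.95}.\tag{20}$$

Lemma 2(i) gives $B\le pb$. By (18)–(20), we obtain $g\le0.197$ and $\theta(b-c)\le0.21$. Consequently,
$$c\ge0.97b,\qquad n\le0.6c^2,\qquad x:=c-\frac1{7\theta}\ge0.952b\ge1.29\sqrt n.$$
Lemma 1 applies at both $x$ and $c$. In particular, $z:=g-g_0$ lies in $[0,0.197]$.

**Bounding the density.** We have
$$p(x)\le e^{-2x^2/n-g_0}\le p\,e^{z+1/7}.$$
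Applying (6) with $h=1/(7\theta)$ gives
$$\frac f{\theta p}\le7\big(e^{z+1/7}-1\big)\frac{1-0.0254}{1-0.0254\,e^{z+1/7}}\le1.08+9.1z.\tag{21}$$
For the last inequality, the middle expression is convex in $z$. It is below $1.08$ at $z=0$ and below $2.87$ at $z=0.197$.

**Case $n\le29$.** Here $g_0=0.107$. Use $B\le nf/8$ and $\theta^2n=8\Lambda$. By (18), (20) and (21),
$$g<\frac{\Lambda p}{0.95}(1.08+9.1z)\le0.0984\,(1.08+9.1z)\le g_0+z=g.$$
This is a contradiction.

**Case $n\ge30$.** Here $g_0=0.58/\sqrt n\le0.9c/n$ and $c\ge7$. Lemma 2(ii) gives $B\le bf/2+npz/(2c)$. By (18), (20) and (21),
$$g<\frac{4\Lambda pb}{0.95\,n}(1.08+9.1z)+\frac{2bp}{0.95\,c}\,z\le\frac{0.535}{\sqrt n}(1.08+9.1z)+0.056z\le g_0+z=g.$$
This is again a contradiction.

Therefore $c+\Delta\le b$, and Corollary 1 gives $\mathbb P(nD>b)\le\delta$. ∎
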